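# Kolmogorov Widths and the Best Accuracy of Linear Regulators for Uncertain Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zha and Zhang showed that an uncertain minimum-phase linear time-varying system has a finite-dimensional asymptotic internal model exactly when its error-zeroing inputs admit a finite linear parameterization, and that one uncertain parameter can destroy this property. We make this dichotomy quantitative in their setting: single-input single-output plants of uniform relative degree with a known, marginally stable exosystem.

The worst-case peak steady-state error of every stabilizing linear regulator of given order and noise bandwidth is bounded below through Kolmogorov widths of the filtered error-zeroing inputs. Conversely, one fixed bandwidth suffices to attain the $\nu$-th width with $\nu+O(1)$ states. The loss is a constant factor for the root-mean-square error, and a factor $O(\sqrt\nu)$ for the peak error if the coefficients are recurrent in time. Neither this factor nor recurrence can simply be dropped. For periodic systems and fixed bandwidth, the two peak bounds agree up to this factor and a fixed shift of $\nu$.

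For recurrent systems, finite linear parameterization is therefore necessary and sufficient for exact regulation by any stabilizing linear regulator with bounded coefficients. If such a system is analytic in $N$ parameters, accuracy $\varepsilon$ needs only $O(\log^N(1/\varepsilon))$ states at fixed bandwidth, and the exponent $N$ is optimal. For a recurrent system with a scalar exosystem, a nominal input bounded away from zero and one affine gain uncertainty, we find the exact geometric rate of the optimal error.

## 1 Introduction

Output regulation asks for a feedback that makes a plant follow references and reject disturbances produced by an exosystem. For LTI systems, the internal model principle [3] determines both when this is possible and how large the regulator must be.

For LTV systems, the input that keeps the error at zero depends on the uncertain parameters through functions of time. Robust finite-dimensional designs for periodic and hybrid systems [4, 5] therefore impose structure on this input; see [6] for non-periodic, non-smooth signals. Zha and Zhang [1, Thm. 4.1] identified the structure that is needed. A finite-dimensional asymptotic IM exists if and only if the error-zeroing matrix admits a *finite linear parameterization*. They also showed that uncertainty in the high-frequency gain or in the zero dynamics can violate this condition, a phenomenon they call *dimension explosion*.

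That theorem does not say how much accuracy is lost when the condition fails. The approximate regulator of [1, Thm. 5.3] requires a uniformly observable IM and a restriction on the size of the uncertainty. As noted there, its error bound need not decrease as the order grows. Moreover, for non-periodic systems the obstruction applies only to IM-based regulators, and other linear regulators are left open [1, Rem. 4.2].

Several related results are available. Paunonen [7] obtains approximate robust regulation of periodic systems with a finite-dimensional discrete-time controller. Astolfi, Praly and Marconi [8] reduce a periodic steady-state error by adding oscillators, without retuning the stabilizer. Bin, Astolfi and Marconi [9] prove a qualitative obstruction under unstructured nonlinear perturbations. Most recently, Zha and Zhang [2] obtained exact or practical regulation of uncertain LTV systems under realization conditions, using nonlinear adaptive controllers. To our knowledge, none of these works determines the best accuracy of linear regulators of a given order.

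This paper makes three contributions.

1. We bound the optimal error from both sides by Kolmogorov widths (Theorem 4.1). The lower bound covers all stabilizing linear regulators with bounded coefficients. The upper bounds need no observability, analyticity or smallness assumption, and their bandwidth is independent of the order. The peak upper bound needs recurrent coefficients, whereas the root-mean-square bound does not.
2. For recurrent systems, which include all almost periodic ones, the zero-width case gives the boundary of [1] for all these regulators, without a realizability hypothesis (Corollary 4.2).
3. We determine the cost of dimension explosion at fixed bandwidth. For recurrent systems analytic in $N$ parameters, the worst-case order is $\Theta(\log^N(1/\varepsilon))$. For a class of scalar gain uncertainties, the optimal rate is an elliptic nome. For periodic systems with one affine zero-dynamics uncertainty, the decay is faster than geometric (Theorems 4.2–4.4).

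Widths have been used before to measure the complexity of linear systems [10, 11]. Our lower bound rests on a variant of Carleman's resolvent estimate [12], in the spirit of time-varying Bode integrals [13, 14]. Our regulator has the gradient form of feedforward cancellation [15], with leakage [16] in one case. Its time weight comes from Kiefer–Wolfowitz design [17], which is used in [18] for uniform approximation from samples. The point of the construction is that these devices work through an uncertain plant with constants independent of the order.

*Notations*: $\Phi_A$ is the transition matrix of $A$, and $\Phi_\eta,\Phi_{\rm cl}$ are those of $A_\eta,A_{\rm cl}$. We write $D=\mathrm d/\mathrm dt+1$. The matrix $J\in\mathbb R^{r\times r}$ has $-1$ on the diagonal, $1$ on the superdiagonal, and zeros elsewhere. The symbol $\phi_0$ denotes positive constants that depend only on the system and may change between occurrences.

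*Abbreviations*: LTI and LTV stand for linear time-invariant and linear time-varying, IM for internal model, UAS for uniformly asymptotically stable, and FLP for finite linear parameterization.

## 2 Problem Formulation

Consider
$$
\dot w=S(t)w,\qquad \dot x=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w,\qquad e=Cx+Q(t,\mu)w, \tag{1}
$$
where $w\in\mathbb R^\rho$, $x\in\mathbb R^n$, the signals $u,e$ are scalar, and $\mu\in\mathcal P=\{|\mu|_\infty\le\phi_\mu\}\subset\mathbb R^N$. The first three assumptions are those of [1], with bounded derivatives of every order.

**Assumption 1.** $\|\Phi_S(t,\tau)\|$ is bounded over $t,\tau\in\mathbb R$.

**Assumption 2.** After a Lyapunov transformation, the plant is in Byrnes–Isidori form with relative degree $r$. That is, $x=\operatorname{col}(x_1,\dots,x_r,\eta)$, $Cx=x_1$, and
$$
\dot x_i=x_{i+1}+P_iw\ \ (i<r),\qquad \dot x_r=\alpha^Tx+bu+P_rw,\qquad \dot\eta=A_\eta\eta+\beta x_1+P_{\rm l}w,
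$$
with $\inf|b|>0$. These coefficients, $Q$ and $S$ are smooth, and each of their derivatives of order $0,1,2,\dots$ is bounded on $\mathbb R\times\mathcal P$.

**Assumption 3.** There is a symmetric $P_\eta(t,\mu)$, uniformly bounded and uniformly positive definite, with $\dot P_\eta+P_\eta A_\eta+A_\eta^TP_\eta\le-I$.

We take $b>0$, replacing $u$ by $-u$ if necessary. The next assumption is used only where stated.

**Assumption 4 (Recurrence).** The closure of the time translates of the coefficient tuple in Assumption 2, under locally uniform convergence on $\mathbb R\times\mathcal P$, is a minimal set of the translation flow.

Periodic, quasi-periodic and almost periodic coefficients satisfy Assumption 4.

A *regulator* of order $\nu$ is a system
$$
\dot\xi=F(t)\xi+G(t)e,\qquad u=H(t)\xi,\qquad \xi\in\mathbb R^\nu, \tag{2}
$$
with smooth bounded coefficients, such that the closed-loop matrix $A_{\rm cl}(t,\mu)$ is UAS for every $\mu\in\mathcal P$. Its *error* is the supremum of $\limsup_{t\to\infty}|e(t)|$ over $\mu\in\mathcal P$ and $|w(0)|\le1$.

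**Problem 1 (Robust Regulation).** Find a regulator with error zero.

For minimum-phase plants, high gain alone makes the error small, at the price of amplifying sensor noise. A comparison of orders must therefore limit this amplification. Let
$$
h(t,\tau,\mu)=[\,C\ \ 0\,]\,\Phi_{\rm cl}(t,\tau,\mu)\operatorname{col}(0,G(\tau))
$$
be the impulse response from sensor noise to the plant output. The *bandwidth* of the regulator is
$$
\sup_{\mu\in\mathcal P}\ \sup_{t\ge0}\int_0^t h(t,\tau,\mu)^2\,\mathrm d\tau .
$$
This is the largest output variance under unit white sensor noise. It is finite for every regulator, since exponential stability is locally uniform in $\mu$.

**Problem 2 (Optimal Approximate Regulation).** Determine $\mathcal E(\nu,K)$, the infimum of the error over regulators of order at most $\nu$ and bandwidth at most $K$.

We define $\mathcal E_{\rm rms}(\nu,K)$ in the same way, using $\limsup_{t\to\infty}(t^{-1}\int_0^te^2)^{1/2}$.

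## 3 Widths of the Error-Zeroing Family

### 3.1 The Filtered Family

The regulator equation has the following bounded solution [1, Thm. 3.1, Rem. 3.2]. Set $\Pi_1=-Q$ and $\Pi_{i+1}=\dot\Pi_i+\Pi_iS-P_i$ for $i\le r$, and
$$
\Pi_{\rm l}(t)=\int_{-\infty}^t\Phi_\eta(t,\tau)(P_{\rm l}-\beta Q)(\tau)\Phi_S(\tau,t)\,\mathrm d\tau,\qquad R=b^{-1}(\Pi_{r+1}-\alpha^T\Pi), \tag{3}
$$
where $\Pi=\operatorname{col}(\Pi_1,\dots,\Pi_r,\Pi_{\rm l})$. With $u^*=Rw$ and $\tilde x=x-\Pi w$,
$$
\dot{\tilde x}=A\tilde x+B(u-u^*),\qquad e=C\tilde x. \tag{4}
$$

FLP means that
$$
R(t,\mu)=R(t,0)+\sum_{k=1}^{N_R}\theta_k(\mu)R_k(t)+\Delta_{\rm d}(t,\mu),
$$
with bounded $R_k$ and with $\Delta_{\rm d}(t,\mu)\to0$ as $t\to\infty$. Define
$$
\mathcal R=\{R(\cdot,\mu)\Phi_S(\cdot,0)w_0:\ \mu\in\mathcal P,\ |w_0|\le1\},\qquad \mathcal F=D^{-r}\mathcal R,
$$
where $D^{-r}$ is convolution with the probability density $s^{r-1}\mathrm e^{-s}/(r-1)!$ on $s>0$. Both families have uniformly bounded time derivatives of each order. Both are compact in the supremum norm on $\mathbb R$, because $R$ is Lipschitz in $\mu$ uniformly in $t$.

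The filter accounts for the $r$ integrations between input and error, as the next lemma shows.

**Lemma 3.1 (Filtered Inverse).** With Assumptions 2–3, there are $A_p(t,\mu)$ and $B_p(t,\mu)$, with bounded time derivatives of every order and a uniform quadratic Lyapunov function for $A_p$, having the following property. If $\dot{\tilde x}=A\tilde x+BD^rv$ and $e=C\tilde x$, then
$$
\dot p=A_pp+B_pe,\qquad v=b^{-1}e+p_1 . \tag{5}
$$
Here $p=\operatorname{col}(p_1,\dots,p_r,\tilde\eta)$ is a linear function of $(\tilde x,v,\dots,v^{(r-1)})$ with bounded coefficients, and $\tilde\eta$ is the lower part of $\tilde x$.

*Proof.* The upper entries of $\tilde x$ are $e,\dots,e^{(r-1)}$. By the Leibniz rule,
$$
D^rv=b^{-1}(e^{(r)}-\alpha^T\tilde x)=\sum_{i=0}^rD^i(a_ie)+a_\eta\tilde\eta,\qquad a_r=b^{-1},
$$
with bounded coefficients. Put $p_1=v-a_re$ and $p_{i+1}=Dp_i-a_{r-i}e$ for $i<r$. Then $Dp_r=a_0e+a_\eta\tilde\eta$, and $\dot{\tilde\eta}=A_\eta\tilde\eta+\beta e$. Thus $A_p$ is block triangular with diagonal blocks $J$ and $A_\eta$. A weighted sum of their Lyapunov functions serves for $A_p$. ∎

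### 3.2 Widths on Time Windows

**Definition 3.1.** For a family $\mathcal G$ and an interval $\mathcal I$, the *Kolmogorov width* is
$$
d_\nu(\mathcal G;\mathcal I)=\inf_{\dim V\le\nu}\ \sup_{f\in\mathcal G}\ \inf_{v\in V}\ \sup_{\mathcal I}|f-v|,
$$
where $V$ ranges over spaces of bounded measurable functions on $\mathcal I$. The *window widths* and *asymptotic widths* of (1) are
$$
d_\nu(L)=\limsup_{t\to\infty}d_\nu(\mathcal F;[t,t+L]),\qquad d_\nu=\sup_{L>0}d_\nu(L).
$$

FLP implies $d_\nu=0$ for some $\nu$. In general the widths measure the distance from that situation.

**Lemma 3.2.** With Assumptions 1–3, the following statements hold.

(a) $d_\nu\le d_\nu(\mathcal F;\mathbb R)\le d_\nu(\mathcal R;\mathbb R)$.

(b) For each $s\in(0,1)$ there is $\phi_s$, independent of $\nu,t$ and $L>2$, such that
$$d_\nu(\mathcal R;[t+1,t+L-1])\le\phi_s\,d_\nu(\mathcal F;[t,t+L])^s .$$

(c) If the system is $T$-periodic and $\mathcal I$ has length $\rho T$, then $d_\nu(\mathcal G;\mathbb R)\le\phi_0\,d_\nu(\mathcal G;\mathcal I)$ for $\mathcal G=\mathcal R$ and $\mathcal G=\mathcal F$.

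(d) With Assumption 4, let $\mathbf f$ be a finite tuple of signals from $\mathcal R\cup\mathcal F$, and let $\delta>0$. There is $L$ such that $\mathbf f(\mathcal I)$ is $\delta$-dense in $\mathbf f(\mathbb R)$ for every interval $\mathcal I$ of length $L$.

*Proof.* See Appendix A.1.

## 4 Dimensionality of Regulators for a Given Accuracy

### 4.1 The Width Law

**Theorem 4.1 (Width Law).** With Assumptions 1–3, there are constants $\phi_0,K_0$, depending only on the system, such that the following hold for every integer $\nu\ge0$.

(i) For all $K,L>0$ and all integers $j\ge0$,
$$
\mathcal E(\nu,K)\ \ge\ \frac{\exp\!\big(-KL/(2j+2)\big)}{\phi_0\,(1+\sqrt{KL})}\;d_{\nu+r+j}(L). \tag{6}
$$

(ii) If Assumption 4 also holds, then $\mathcal E(\nu+r,K_0)\le\phi_0\sqrt{\nu+1}\,d_\nu$.

(iii) Without Assumption 4, $\mathcal E_{\rm rms}(\nu+r,K_0)\le\phi_0\,d_\nu$.

*Proof.* See Appendix A.2 for (i), and Section 5 for (ii) and (iii).

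**Remark 4.1.** Taking $j=\lfloor KL\rfloor$ explains (6). On a window of length $L$, the regulator state supplies $\nu$ dimensions, and the error-driven response supplies at most about $KL$ more at bounded amplification. The latter is the forced mechanism left open in [1, Rem. 4.2].

**Corollary 4.1 (Periodic Systems).** With Assumptions 1–3, let the system be periodic. For each $K\ge K_0$ there is $c_K>0$ such that
$$
c_K\,d_{\nu+r}\ \le\ \mathcal E(\nu,K)\ \le\ \phi_0\sqrt\nu\,d_{\nu-r}\qquad(\nu\ge r).
$$
The regulators are not required to be periodic.

*Proof.* Use (6) with $j=0$ and $L=\rho T$, Lemma 3.2(a),(c), and Theorem 4.1(ii). ∎

**Corollary 4.2 (Exact Regulation).** With Assumptions 1–4, Problem 1 is solvable if and only if FLP holds. In that case $m=\dim\operatorname{span}\mathcal R$ is finite, and the least order of a solution lies between $m-r$ and $m+r$.

*Proof.* See Appendix A.3.

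The factor and the hypothesis in Theorem 4.1(ii) are both needed.

**Proposition 4.1 (Sharpness).** Consider systems of the form
$$
\dot w=0,\qquad \dot x=-x+u-(Df_\mu)(t)\,w,\qquad e=x. \tag{7}
$$

(a) There is a periodic $f_\mu$ such that, for each $K$ and some $c_K>0$, we have $\mathcal E(\nu+1,K)\ge c_K\sqrt\nu\,d_\nu>0$ for infinitely many $\nu$.

(b) There is a non-recurrent $f$, independent of $\mu$, such that $\inf_\nu\mathcal E(\nu,K)>0$ for each $K$. For this system FLP holds and $d_1=0$.

*Proof.* See Appendix B.

### 4.2 The Cost of Dimension Explosion

Call the system *analytic* if $b,\alpha,\beta,A_\eta,P,Q$ and the first $r$ time derivatives of $P,Q$ extend holomorphically to a fixed complex neighborhood of $\mathcal P$, with bounds uniform in $t$. The neighborhood may be arbitrarily thin.

**Theorem 4.2 (Analytic Uncertainty).** With Assumptions 1–3, let the system be analytic. Then, for $\nu\ge r$,
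$$
\mathcal E_{\rm rms}(\nu,K_0)\le\phi_0\exp(-\nu^{1/N}/\phi_0).
$$
With Assumption 4, the same bound holds for $\mathcal E(\nu,K_0)$.

The exponent $1/N$ is optimal for $\mathcal E$. The quasi-periodic system
$$
\dot w=0,\qquad \dot x=\Big(1+\sum_{l=1}^N\mu_l\cos\omega_lt\Big)u-w,\qquad e=x, \tag{8}
$$
with $\omega_l=2^{(l-1)/N}$ and $\phi_\mu=1/(2N)$, satisfies $\mathcal E(\nu,K)\ge\exp(-\phi_0\nu^{1/N})$ for all $\nu\ge1$ and $K\le\nu^{2/N}$.

*Proof.* See Appendix A.4.

If only the high-frequency gain is uncertain and $b=b_0+\mu E_b$, then (3) gives
$$
R(t,\mu)=\frac{R_0(t)}{1+\mu E(t)},\qquad E=E_b/b_0 . \tag{9}
$$
This is the mechanism of [1, Lem. 4.1]. Put $E_-=\inf E$, $E_+=\sup E$, and
$$
\varrho=\frac{(1+\phi_\mu E_+)(1-\phi_\mu E_-)}{(1+\phi_\mu E_-)(1-\phi_\mu E_+)},\qquad
\mathsf q=\exp\left(-\pi\,\frac{\mathbf K(\varrho^{-1/2})}{\mathbf K(\sqrt{1-1/\varrho})}\right), \tag{10}
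$$
where $\mathbf K$ is the complete elliptic integral of the first kind, as a function of the modulus.

**Theorem 4.3 (Gain Uncertainty).** With Assumptions 1–4, let $\rho=N=1$. Suppose that $R$ has the form (9), with $\inf|R_0|>0$, $E$ nonconstant and $\phi_\mu\sup|E|<1$. If $K_0\le K_\nu=o(\nu^2)$, then
$$
\lim_{\nu\to\infty}\mathcal E(\nu,K_\nu)^{1/\nu}=\mathsf q .
$$
The condition $o(\nu^2)$ cannot be replaced by $O(\nu^2)$.

*Proof.* See Appendix A.5, and Appendix B for the last claim.

**Theorem 4.4 (Zero-Dynamics Uncertainty).** With Assumptions 1–3, let the system be periodic and $N=1$. Suppose that only $A_\eta=A_{\eta0}+\mu E_\eta$ depends on $\mu$. Then $\mathcal E(\nu,K_0)\le\exp(-\nu\log\nu/\phi_0)$ for all large $\nu$.

*Proof.* See Appendix A.6.

**Remark 4.2.** The two sources of dimension explosion found in [1] thus have different costs. In the settings above, the gain requires order proportional to $\log(1/\varepsilon)$. The zero dynamics require only $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, which Example 2 shows to be sharp.

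## 5 Robust Regulator Designs

This section proves Theorem 4.1(ii) and (iii), under Assumptions 1–3. We use the regulator
$$
\begin{aligned}
\dot\chi_i&=g(\chi_{i-1}-\chi_i),\quad i=1,\dots,r,\qquad \chi_0=e,\\
\dot\theta&=-\gamma\big(\varpi(t)\psi(t)e+\sigma\theta\big),\\
u&=-kD^{r-1}\chi_r+(D^r\psi(t))^T\theta .
\end{aligned}\tag{11}
$$
The basis $\psi(t)\in\mathbb R^\nu$ and the weight $\varpi(t)$ are known functions. The term $D^{r-1}\chi_r$ is a constant linear combination of $\chi_1,\dots,\chi_r$. Hence (11) has the form (2) and order $\nu+r$.

### 5.1 A Stabilizer Independent of the Order

**Lemma 5.1.** There are constants $k,g,\kappa>1$ and $c\in(0,1)$ with the following property. Suppose that, for $t\ge t_0$ and a smooth function $z$,
$$
\dot{\tilde x}=A\tilde x+B(-kD^{r-1}\chi_r+D^rz),\qquad e=C\tilde x,
$$
with $\chi$ as in (11). Then there are an auxiliary state $\zeta$ and a quadratic form $W$ in $\zeta$, uniformly equivalent to $|\zeta|^2$, such that $z=b^{-1}e+C_\zeta\zeta$ with $C_\zeta$ bounded, and
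$$
\dot W\le ez-c(e^2+z^2+W),\qquad ez\ge c(e^2+z^2)-(\kappa-1)W. \tag{12}
$$
Moreover, with $\bar z=\sum_{i<r}|z^{(i)}|$, we have $|\zeta|\le\phi_0(|\tilde x|+|\chi|+\bar z)$ at $t_0$, and $|\tilde x|+|\chi|\le\phi_0(|\zeta|+\bar z)$ at all times.

*Proof.* Let $Dq_0=e$ with $q_0(t_0)=0$, and put $q_i=(gq_{i-1}-\chi_i)/(g-1)$. By induction, $Dq_i=\chi_i$ and $\dot q_i=g(q_{i-1}-q_i)$. Lemma 3.1 applies to $v=z-kq_r$ and gives
$$
z=b^{-1}e+p_1+kq_r .
$$
Set $\bar p=p-B_pq_0$, $\tilde q=(q_i-q_0)_{i=1}^r$ and $\zeta=(\bar p,q_0,\tilde q)$. Then
$$
\dot{\bar p}=A_p\bar p+(A_pB_p+B_p-\dot B_p)q_0,\qquad \dot{\tilde q}=gJ^T\tilde q-\mathbf 1(e-q_0),
$$
where $\mathbf 1$ is the vector of ones. Consequently there are uniformly positive definite and bounded quadratic forms $W_1(\bar p)$ and $W_2(\tilde q)$, independent of $k,g$, with
$$
\dot W_1\le-|\bar p|^2+\phi_0q_0^2,\qquad \dot W_2\le-g|\tilde q|^2+\phi_0g^{-1}(e^2+q_0^2).
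$$
Let $W=\lambda W_1+kq_0^2/2+W_2$. Since $q_0\dot q_0=eq_0-q_0^2$,
$$
\begin{aligned}
ez-\dot W\ge{}& e^2/\sup b+\lambda|\bar p|^2+(k-\phi_0\lambda)q_0^2+g|\tilde q|^2\\
&-\phi_0|e|(|\bar p|+|q_0|)-k|e||\tilde q|-\phi_0g^{-1}(e^2+q_0^2).
\end{aligned}
$$
Choosing $\lambda$, then $k$, then $g$ large makes the right side positive definite in $(e,\zeta)$. Both inequalities in (12) now follow from $z=b^{-1}e+C_\zeta\zeta$.

The bound at $t_0$ follows from the definition of $\zeta$. For the other bound, $\chi$ and $\tilde\eta$ are linear in $\zeta$. Also $e=b(z-C_\zeta\zeta)$, and $\dot\zeta$ is linear in $(\zeta,e)$. Differentiating $r-1$ times bounds $e,\dots,e^{(r-1)}$. ∎

From now on $k,g,\kappa,c$ are fixed. Given a smooth $\varpi_0\ge1$ with bounded derivatives, including order zero, define
$$
\varpi_1(t)=\int_0^\infty\mathrm e^{-cs}\varpi_0(t+s)\,\mathrm ds,\qquad \varpi=\varpi_0+\kappa\varpi_1 .
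$$
Then $\dot\varpi_1=c\varpi_1-\varpi_0$. Multiply the first inequality in (12) by $\kappa\varpi_1$ and the second by $\varpi_0$, and combine them to obtain
$$
\frac{\mathrm d}{\mathrm dt}(\kappa\varpi_1W)\le\varpi\,ez-c\varpi(e^2+z^2)-W. \tag{13}
$$
The term $\kappa\varpi_1$ thus preserves passivity, however sharply $\varpi_0$ is peaked.

Let $\psi$ be smooth with bounded derivatives, and let $\sigma\in[0,1]$. Below, $\phi_*$ denotes constants that may also depend on $\nu$ and on bounds for $\varpi_0,\psi,\dots,\psi^{(r)}$, but not on $\gamma$ or $\sigma$.

Consider (11) in feedback with (4), where $u^*=D^rf$ for any smooth $f$. Let $\Psi$ have rows $(D^{i-1}\psi)^T$, $i=1,\dots,r$, and define
$$
\dot\varsigma=J\varsigma-\Psi\dot\theta,\quad \varsigma(t_0)=0,\qquad z=\psi^T\theta-f+\varsigma_1 .
$$
By induction, $D^iz=(D^i\psi)^T\theta-D^if+\varsigma_{i+1}$ for $i\le r$, with $\varsigma_{r+1}=0$. So Lemma 5.1 applies to this $z$.

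For any constant vector $\theta^*$, put $\tilde\theta=\theta-\theta^*$, $\Delta=\psi^T\theta^*-f$, and
$$
U=\kappa\varpi_1W+\frac{|\tilde\theta|^2}{2\gamma}+\frac{\varsigma^TP_J\varsigma}{\gamma},\qquad P_JJ+J^TP_J=-2I .
$$

**Lemma 5.2.** If $\gamma\le1/\phi_*$, then
$$
\dot U\le-\frac c4e^2-\frac c3\varpi(\psi^T\tilde\theta)^2-W-\frac{|\varsigma|^2}{2\gamma}-\frac\sigma4|\theta|^2+\phi_0\varpi\Delta^2+\frac\sigma2|\theta^*|^2, \tag{14}
$$
and the bandwidth of (11) is at most a constant $K_0$ that depends only on the system.

*Proof.* Since $\psi^T\tilde\theta=z-\Delta-\varsigma_1$, the last two terms of $U$ satisfy
$$
\frac{\mathrm d}{\mathrm dt}\frac{|\tilde\theta|^2}{2\gamma}\le-\varpi e(z-\Delta-\varsigma_1)-\frac\sigma2|\theta|^2+\frac\sigma2|\theta^*|^2,
$$
$$
\frac{\mathrm d}{\mathrm dt}\frac{\varsigma^TP_J\varsigma}{\gamma}\le-\frac{|\varsigma|^2}\gamma+\phi_*\gamma(e^2+\sigma|\theta|^2).
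$$
Add these to (13), so that $\varpi ez$ cancels. Then use
$$
z^2\ge\tfrac13(\psi^T\tilde\theta)^2-\Delta^2-\varsigma_1^2,\qquad e(\Delta+\varsigma_1)\le\tfrac c2e^2+\tfrac1c(\Delta^2+\varsigma_1^2).
$$
For small $\gamma$ this gives (14).

For the bandwidth, take $w=0$, zero initial states at time $0$, and sensor noise $n_{\rm s}\in C_c^\infty(0,\infty)$. Let $y$ be the plant output, so that the regulator receives $e=y+n_{\rm s}$.

By the Byrnes–Isidori form, some input drives the plant from rest to the output $n_{\rm s}$. Write this input as $D^r\Delta$, where $\Delta$ has zero initial data. Lemma 3.1 gives $\Delta=b^{-1}n_{\rm s}+p_1^{\rm n}$, with
$$
\|\Delta\|_{L^2}+\sup|p^{\rm n}|\le\phi_0\|n_{\rm s}\|_{L^2}.
$$
By superposition, $e$ is the output of (4) with $f=-\Delta$. Thus (14), with $\theta^*=0$, yields $U\le\phi_*\|n_{\rm s}\|_{L^2}^2$. Therefore, for small $\gamma$,
$$
|z-\Delta|=|\psi^T\theta+\varsigma_1|\le\phi_*\sqrt\gamma\,\|n_{\rm s}\|_{L^2}\le\|n_{\rm s}\|_{L^2}.
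$$
The first inequality in (12) implies
$$
\dot W\le-cW+z^2/(4c), \tag{15}
$$
so $W\le\phi_0\|n_{\rm s}\|_{L^2}^2$. Finally $y=b(z-\Delta+p_1^{\rm n}-C_\zeta\zeta)$, and hence $|y(t)|^2\le K_0\|n_{\rm s}\|_{L^2}^2$. Density of such $n_{\rm s}$ in $L^2$ gives the claim. ∎

For $f=0$ and $\theta^*=0$, the last assertions of Lemma 5.1 show that uniform exponential decay of $U$ makes the closed loop UAS.

### 5.2 Choice of the Basis

Fix $\delta\in(0,1)$ and a $\delta$-net $f_1,\dots,f_M$ of $\mathcal F$. Write $\mathbf f=\operatorname{col}(f_1,\dots,f_M)$. Distances in $\mathbb R^M$ refer to $|\cdot|_\infty$.

If $d_\nu(\mathcal F;\mathcal I)<d$, the vector of approximants of the $f_i$ takes values in a subspace $V\subset\mathbb R^M$ with $\dim V\le\nu$. Thus $\operatorname{dist}(\mathbf f(t),V)<d$ on $\mathcal I$.

For any such $V$, let the columns of $O_V\in\mathbb R^{M\times\nu}$ be an orthonormal basis of $V$, padded with zeros. Fix a finite smooth partition of unity $\{\varphi_l\}$ near the closure of $\mathbf f(\mathbb R)$, with $\varphi_l$ supported within distance $\delta$ of a point $y_l$. Let $v_l\in V$ be nearest to $y_l$, and put
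$$
\psi_V(t)=\sum_l\varphi_l(\mathbf f(t))\,O_V^Tv_l .
$$
Then
$$
|\mathbf f(t)-O_V\psi_V(t)|_\infty\le\operatorname{dist}(\mathbf f(t),V)+2\delta . \tag{16}
$$
The rows of $O_V$ have norm at most one. Since $|v_l|_\infty\le2|y_l|_\infty$, the function $\psi_V$ and its derivatives have bounds independent of $V$.

### 5.3 Peak Error for Recurrent Systems

*Proof of Theorem 4.1(ii).* Choose a window $\mathcal I$ with $d_\nu(\mathcal F;\mathcal I)<d_\nu+\delta$, long enough for Lemma 3.2(d). The corresponding $V$ satisfies $\operatorname{dist}(\mathbf f(t),V)\le d_\nu+2\delta$ on $\mathbb R$. Take $\psi=\psi_V$. By (16), each $f\in\mathcal F$ has a vector $\theta^*$ with
$$
\sup|\Delta|\le d_\nu+5\delta .
$$
Reduce the dimension if necessary, so that the closure $X$ of $\psi(\mathbb R)$ spans the whole space.

The Kiefer–Wolfowitz theorem [17] provides finitely many points $y'_l\in X$ and probabilities $\lambda_l$ such that $\mathsf M=\sum_l\lambda_ly'_l{y'_l}^T$ is invertible and $y^T\mathsf M^{-1}y\le\nu$ on $X$. After replacing $\psi$ by $\mathsf M^{-1/2}\psi$, we have $\mathsf M=I$ and $|\psi|^2\le\nu$.

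By Lemma 3.2(d) and uniform continuity, there are $L,\tau>0$ with the following property. Each block $\mathcal I_i=[iL,(i+1)L]$, $i\in\mathbb Z$, contains for each $l$ an interval of length $\tau$ on which $\|\psi\psi^T-y'_l{y'_l}^T\|\le1/2$. Put a nonnegative smooth bump of fixed shape and mass $L\lambda_l$ on that interval. Let $\varpi_0$ be one plus the sum of all the bumps. Then
$$
\bar N_i:=\frac1L\int_{\mathcal I_i}\varpi\psi\psi^T\ge\frac12I,\qquad \int_t^{t+L}\varpi\le\phi_0L\quad\text{for all }t. \tag{17}
$$

Take $\sigma=0$, and allow $\phi_*$ to depend on $L$. On $\mathcal I_i$, let $Z(t)=\int_{iL}^t(\varpi\psi\psi^T-\bar N_i)$. This function is bounded and Lipschitz on $\mathbb R$, because it vanishes at the ends of each block. Put
$$
U_1=U+\tfrac c3\tilde\theta^TZ\tilde\theta .
$$
For small $\gamma$ we have $U/2\le U_1\le2U$. By (14) and (17), almost everywhere,
$$
\begin{aligned}
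\dot U_1&\le-\frac c4e^2-\frac c6|\tilde\theta|^2-W-\frac{|\varsigma|^2}{2\gamma}+\phi_*\gamma|\tilde\theta||e|+\phi_0\varpi\Delta^2\\
&\le-\frac{c\gamma}{12}U_1+\phi_0\varpi\Delta^2 .
\end{aligned}
$$
This proves UAS. If also $\gamma L\le1$, the second bound in (17) gives $\limsup U_1\le\phi_0\gamma^{-1}\sup\Delta^2$. Hence
$$
\limsup(|\tilde\theta|+|\varsigma|)\le\phi_0\sup|\Delta| .
$$
Now $|z|\le\sqrt\nu|\tilde\theta|+|\Delta|+|\varsigma|$. From (15) and $e=b(z-C_\zeta\zeta)$,
$$
\limsup|e|\le\phi_0\limsup|z|\le\phi_0\sqrt{\nu+1}\,\sup|\Delta| . \tag{18}
$$
Letting $\delta\to0$ completes the proof. ∎

### 5.4 Root-Mean-Square Error Without Recurrence

*Proof of Theorem 4.1(iii).* Take $\varpi_0=1$, $\sigma=\delta^2$ and $L>2$. For all large $i$, choose $V_i$ with $\operatorname{dist}(\mathbf f(t),V_i)<d_\nu+\delta$ on $\mathcal I_i=[iL,(i+1)L]$. On $\mathcal I_i$, let $\psi$ be $\psi_{V_i}$ times a cutoff of fixed shape. The cutoff vanishes near the two ends and equals one at distance at least one from them. Set $\psi=0$ on earlier blocks.

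The bounds on $\psi$ and its derivatives are independent of $L$. So $\gamma$ can be fixed independently of $L$.

First apply (14) with $\theta^*=0$. It gives $\dot U\le-\lambda U+\phi_0f^2$, where $\lambda>0$ is independent of $L$. Thus the loop is UAS, and $W,\theta,\varsigma$ have ultimate bounds independent of $L$.

Next let $f$ be within $\delta$ of $f_l$. On $\mathcal I_i$, take $\theta^*$ to be the transposed $l$-th row of $O_{V_i}$. Then $|\theta^*|\le1$. By (16), $|\Delta|\le d_\nu+4\delta$ outside the two cutoff layers, and $|\Delta|\le\phi_0$ inside them. Integrating (14) over a late block yields
$$
\frac1L\int_{\mathcal I_i}e^2\le\frac{\phi'}L+\phi_0(d_\nu+4\delta)^2+\phi_0\delta^2,
$$
with $\phi'$ independent of $L$. Let $L\to\infty$, and then $\delta\to0$. ∎

**Remark 5.1.** In the coordinates $\theta/\sqrt\gamma$ and for small $\gamma$, the norms of $F,G,H$ are also bounded independently of $\nu$. The price is a slow transient. We do not bound the convergence rate in terms of $\nu$.

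## 6 Illustrative Examples

**Example 1.** The motivating example of [1] is
$$
\dot w=0,\qquad \dot x=u,\qquad e=(\sin t+2+\mu)x+w,\qquad |\mu|\le1/2 .
$$
It is shown there that no finite-dimensional IM-based regulator achieves exact regulation. We determine the optimal rate.

Let $g_\mu=(\sin t+2+\mu)^{-1}$. For $w=1$ we have $u^*=-\dot g_\mu$, so $f=D^{-1}g_\mu-g_\mu$. Conversely, $g_\mu(t)+f(t)+\int_{t_0}^tf$ is constant. Hence
$$
\frac{d_{\nu+1}(\{g_\mu\};[0,2\pi])}{1+2\pi}\le d_\nu\le2\,d_\nu(\{g_\mu\};\mathbb R).
$$
The family $g_\mu$ has the form (9) with $R_0=E=(2+\sin t)^{-1}$, which gives $\varrho=15/7$. The width estimates (A.3) and Corollary 4.1 show that, for each $K\ge K_0$,
$$
\lim_{\nu\to\infty}\mathcal E(\nu,K)^{1/\nu}=\mathsf q\approx0.0475 .
$$
Asymptotically, each additional state gains about $1.32$ decimal digits, and no linear regulator of fixed bandwidth does better.

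For comparison with the design of [1], take $R=1/(1+\mu\sin t)$ and $\phi_\mu=0.9$. The Taylor remainder after $\nu$ terms decays like $0.9^\nu$, while Theorem 4.3 gives $\mathsf q\approx0.320$.

**Example 2.** The zero-dynamics example of [1, Rem. 4.6], with $\omega=1$ and $|\mu|\le1$, is
$$
\dot w=0,\qquad \dot x_1=\eta+u,\qquad \dot\eta=(\mu-2)\eta+\mathrm e^{\sin t}w,\qquad e=x_1 .
$$
For each $K\ge K_0$,
$$
\log\frac1{\mathcal E(\nu,K)}\sim\frac32\,\nu\log\nu\qquad(\nu\to\infty).
$$
The proof is in Appendix A.6.

## 7 Conclusion and Future Work

For recurrent systems, finite linear parameterization is the zero-width case of a general relation between order, bandwidth and accuracy. At fixed bandwidth, this relation determines the optimal error of periodic systems up to an unavoidable factor $\sqrt\nu$ and a fixed shift of the order. It also gives sharp rates for the principal examples of dimension explosion.

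For general non-periodic systems, we have not shown that the two bounds match: the lower one uses finite windows and the upper one uses arbitrarily long windows. The lower bound is proved for the peak error and for linear regulators only. Closing these gaps, and including the length of the transient in the tradeoff, are left for future work.

## Appendix A: Proofs of the Main Results

We use an elementary test. Let $g_0,\dots,g_\nu\in\mathcal G$, and let $\ell_0,\dots,\ell_\nu$ be real or complex functionals of norm at most one on the bounded measurable functions on $\mathcal I$. If the matrix $(\ell_i(g_l))$ has an inverse with entries bounded by $\Lambda$, then
$$
d_\nu(\mathcal G;\mathcal I)\ge(\nu+1)^{-2}\Lambda^{-1}. \tag{A.1}
$$
Indeed, approximation with error $d$ from a $\nu$-dimensional space makes the matrix singular through a perturbation of norm at most $(\nu+1)d$. The inverse has norm at most $(\nu+1)\Lambda$.

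### A.1 Proof of Lemma 3.2

(a) The operator $D^{-r}$ is a linear contraction in the supremum norm.

(b) Choose an integer $m$ with $m/(m+r)\ge s$. Take $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$, and let $\varphi_\tau=\tau^{-1}\varphi(\cdot/\tau)$. Suppose that $|f-v|\le d\le1$ on $[t,t+L]$, and let $u^*=D^rf$. On the smaller window, for $\tau\le1$,
$$
|u^*-(D^r\varphi_\tau)*v|\le|u^*-\varphi_\tau*u^*|+|(D^r\varphi_\tau)*(f-v)|\le\phi_s(\tau^m+\tau^{-r}d).
$$
Take $\tau=d^{1/(m+r)}$. The approximant is linear in $v$, which proves the claim. Widths of size at least one are covered by the boundedness of $\mathcal R$.

(c) The powers $\mathsf S^l$, $l\in\mathbb Z$, of $\mathsf S=\Phi_S(T,0)$ are bounded and lie in the span of $I,\dots,\mathsf S^{\rho-1}$. So $\mathsf S^l=\sum_{i<\rho}c_{li}\mathsf S^i$ with bounded coefficients. Since $R$ is periodic, every $f\in\mathcal R\cup\mathcal F$ satisfies
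$$
f(t+lT)=\sum_{i<\rho}c_{li}f(t+iT).
$$
Used for $t$ in the first period of $\mathcal I$, this formula defines a bounded linear extension from $\mathcal I$ to $\mathbb R$ that reproduces every such $f$. Apply it to the approximating space.

(d) Let $\Omega$ be the hull of the coefficient tuple $\mathcal D$; it is compact by Arzelà–Ascoli. On $\Omega\times GL_\rho(\mathbb R)$, consider the flow
$$
(\mathcal D',\Phi)\cdot t=(\mathcal D'(\cdot+t),\ \Phi_{S'}(t,0)\Phi),
$$
where $S'$ is the exosystem matrix in $\mathcal D'$. By Assumption 1, the orbit closure of $(\mathcal D,I)$ is compact. It contains a minimal set, which projects onto $\Omega$ and hence contains some $(\mathcal D,\Phi_0)$. Right multiplication by $\Phi_0^{-1}$ commutes with the flow. So $(\mathcal D,I)$ itself lies in a compact minimal set.

Convergence in $\Omega$ implies local convergence of all time derivatives. The integrals defining (3) and $D^{-r}$ converge exponentially, uniformly over $\Omega$. Thus $\mathbf f(t)$ is a continuous function of $(\mathcal D,I)\cdot t$. In a compact minimal flow, all sufficiently long orbit segments are as dense as desired [20], which proves (d). ∎

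### A.2 Proof of Theorem 4.1(i)

**Lemma A.1.** Let $\mathcal T$ be a Volterra operator on $L^2(\mathcal I)$, with $\mathcal I$ bounded and $\|\mathcal T\|_{\rm HS}^2\le\Theta$. For each $j\ge0$,
$$
(I+\mathcal T)^{-1}=\mathcal Y+\mathcal Z,\qquad \operatorname{rank}\mathcal Y\le j,\qquad \|\mathcal Z\|\le2\mathrm e^{\Theta/(2j+2)} .
$$

*Proof.* First let $\mathcal T$ be a strictly lower triangular matrix of size $m>j$. The singular values $s_1\le\dots\le s_m$ of $I+\mathcal T$ satisfy $\prod s_i=1$ and $\sum s_i^2=m+\|\mathcal T\|_{\rm HS}^2$. Therefore
$$
\sum_i(s_i^2-1-\log s_i^2)\le\Theta,
$$
and every summand is nonnegative. Keeping the first $j+1$ summands gives
$$
s_{j+1}^{-1}\le\sqrt{\mathrm e}\;\mathrm e^{\Theta/(2j+2)} .
$$
The singular value decomposition proves the claim, with $\sqrt{\mathrm e}$ in place of $2$.

In general, average the kernel over the cells of a uniform grid and delete the diagonal cells. The resulting operators $\mathcal T_m$ converge to $\mathcal T$ and have no larger Hilbert–Schmidt norm. They are strictly lower triangular on step functions and vanish on the orthogonal complement. The case $j=0$ bounds $(I+\mathcal T_m)^{-1}$ uniformly, so these inverses converge in norm to $(I+\mathcal T)^{-1}$. Since $\sqrt{\mathrm e}<2$, the claim follows. ∎

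Now fix a regulator of order at most $\nu$, bandwidth at most $K$ and error $\varepsilon$. Fix a finite $\delta$-net of $\mathcal F$. For each $f$ in the net, consider a closed-loop trajectory with the corresponding $\mu$ and $w(0)$, and let $v$ solve $D^rv=u$. Lemma 3.1, applied to $v-f$, shows that on every sufficiently late window $\mathcal I=[t,t+L]$, for all members of the net,
$$
|e|\le\varepsilon+\delta,\qquad |v-f|\le\phi_0(\varepsilon+\delta). \tag{A.2}
$$

Apply the same input $u$ on $\mathcal I$ to the nominal plant, with $\mu=0$, $w=0$ and zero state at $t$. Call its output $y$. Together with the original $\xi$, this is a trajectory of the nominal closed loop with sensor noise $e-y$. Hence
$$
y=\mathcal T(e-y)+\mathcal O\xi(t).
$$
Here $\mathcal T$ has kernel $h(\cdot,\cdot,0)$, and $\mathcal O$ is the free-response operator, of rank at most $\nu$. Neither depends on $f$. Moreover, $\|\mathcal T\|_{\rm HS}^2\le KL$ and $\|\mathcal T\|_{L^2\to L^\infty}\le\sqrt K$.

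By Lemma A.1,
$$
y=\mathcal T\mathcal Ze+\mathcal T\mathcal Ye+(I+\mathcal T)^{-1}\mathcal O\xi(t).
$$
The last two terms lie in a fixed space of bounded functions of dimension at most $\nu+j$. The first is bounded by $2\sqrt{KL}\,\mathrm e^{KL/(2j+2)}(\varepsilon+\delta)$.

Let $v^0$ solve $D^rv^0=u$ with zero data at $t$. By (5) for the nominal plant, $v^0$ is the image of $y$ under a fixed linear operator of norm at most $\phi_0$ in the supremum norm. Also $v-v^0$ lies in the $r$-dimensional kernel of $D^r$. Together with (A.2), this gives
$$
d_{\nu+r+j}(\mathcal F;\mathcal I)\le\delta+\phi_0\big(1+\sqrt{KL}\,\mathrm e^{KL/(2j+2)}\big)(\varepsilon+\delta).
$$
Let $t\to\infty$, and then $\delta\to0$. ∎

### A.3 Proof of Corollary 4.2

Let $m=\dim\operatorname{span}\mathcal F=\dim\operatorname{span}\mathcal R$, possibly infinite. If $m>\nu$, some $\nu+1$ signals of $\mathcal F$, evaluated at $\nu+1$ suitable times, form an invertible matrix. By Lemma 3.2(d), every sufficiently long window contains times giving nearly the same matrix. So (A.1) implies $d_\nu>0$.

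A solution of Problem 1 of order $\nu$ has finite bandwidth. By (6) with $j=0$, it forces $d_{\nu+r}=0$, and hence $m\le\nu+r$.

Conversely, if $m<\infty$, use as $\psi$ in Section 5.3 a basis chosen from $\mathcal F$. Then $\Delta=0$, and (18) gives exact regulation with order $m+r$.

It remains to compare $m<\infty$ with FLP. If $m<\infty$, the functions $R(\cdot,\mu)$ span a finite-dimensional space, so FLP holds with $\Delta_{\rm d}=0$. If FLP holds, any sufficiently large finite subset of $\mathcal R$ has a nontrivial linear combination that tends to zero. By Lemma 3.2(d), this combination vanishes identically. So $m<\infty$. ∎

### A.4 Proof of Theorem 4.2

*Upper bounds.* On a smaller complex neighborhood of $\mathcal P$, $|b|$ stays bounded away from zero. The Lyapunov function of the nearest real parameter shows that $A_\eta$ stays uniformly exponentially stable. By (3), $R(t,\cdot)$ is holomorphic and uniformly bounded on a product of Bernstein ellipses around $\mathcal P$.

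Its Chebyshev coefficients therefore decay geometrically. Truncation at degree $m$ in each parameter gives
$$
d_{\rho(m+1)^N}(\mathcal R;\mathbb R)\le\phi_0\mathrm e^{-m/\phi_0}.
$$
Apply Lemma 3.2(a) and Theorem 4.1(ii),(iii).

*Lower bound.* Let $\mathbf c(t)=(\cos\omega_lt)_{l=1}^N$. Take $m\ge1$ and any interval $\mathcal I$ of length $L=4\pi(4Nm)^{N-1}$, with normalized Lebesgue measure. Let $\mathsf A$ be the integral operator on $L^2(\mathcal I)$ with kernel
$$
\frac1{1-\phi_\mu\,\mathbf c(t)\cdot\mathbf c(\tau)}=\sum_{\mathbf a\in\mathbb N_0^N}\phi_\mu^{|\mathbf a|}\frac{|\mathbf a|!}{\mathbf a!}\,\mathbf c(t)^{\mathbf a}\,\mathbf c(\tau)^{\mathbf a}.
$$
For each $\tau$, this function of $t$ belongs to $\mathcal R$. Projecting onto an approximating space shows that $d_\nu(\mathcal R;\mathcal I)$ is at least the $(\nu+1)$-th largest eigenvalue of $\mathsf A$.

Every term of the series is positive semidefinite. So the $(m+1)^N$-th eigenvalue is at least $\phi_\mu^{Nm}$ times the least eigenvalue of the Gram matrix of $\mathbf c^{\mathbf a}$, $\mathbf a\in\{0,\dots,m\}^N$. We now bound this least eigenvalue.

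For $0\ne\mathbf k\in\mathbb Z^N$, the number $\mathbf k\cdot\omega$ is a nonzero algebraic integer in $\mathbb Q(2^{1/N})$. Its conjugates have modulus at most $2N|\mathbf k|_\infty$. Taking the field norm gives $|\mathbf k\cdot\omega|\ge(2N|\mathbf k|_\infty)^{1-N}$. The frequencies with $|\mathbf k|_\infty\le m$ are thus separated by at least $4\pi/L$.

Let $\mathsf p$ be a polynomial of degree at most $m$ in each variable, and write $\mathsf p(\mathbf c(t))=\sum_{\mathbf k}\hat p_{\mathbf k}\mathrm e^{\mathrm i\mathbf k\cdot\omega t}$. The Montgomery–Vaughan inequality [22] says that, for frequency gap $\delta$, the mean square on an interval of length $L$ is at least $(1-2\pi/(L\delta))\sum|\hat p_{\mathbf k}|^2$. Here it is at least $\frac12\sum|\hat p_{\mathbf k}|^2$.

On the other hand, $\mathsf p(y)=\sum_{\mathbf k}\hat p_{\mathbf k}\prod_lT_{|k_l|}(y_l)$, and the absolute coefficients of the Chebyshev polynomial $T_k$ sum to at most $3^k$. So the coefficient vector of $\mathsf p$ has norm at most $\phi_0^m(\sum|\hat p_{\mathbf k}|^2)^{1/2}$. It follows that
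$$
d_{(m+1)^N-1}(\mathcal R;\mathcal I)\ge\mathrm e^{-\phi_0m}.
$$

Choose the least $m$ with $(m+1)^N\ge2\nu+2$. Lemma 3.2(b), with $s=1/2$, gives $d_{2\nu+1}(L+2)\ge\exp(-\phi_0\nu^{1/N})$. Apply (6) with $r=1$ and $j=\nu$. For $K\le\nu^{2/N}$ we have $K(L+2)/(2\nu+2)\le\phi_0\nu^{1/N}$, which proves the bound. ∎

### A.5 Proof of Theorem 4.3

The sets $[E_-,E_+]$ and $\{-1/\mu:|\mu|\le\phi_\mu\}$ are disjoint arcs of the real projective line. A real Möbius map sends them to $[\lambda,1]$ and $[-1,-\lambda]$, where $(1+\lambda)^2/(4\lambda)=\varrho$. Up to continuous nonvanishing factors depending on one variable each, it turns $1/(1+\mu E)$ into the Cauchy kernel $1/(x+y)$ on $[\lambda,1]^2$.

Let $Z_\nu$ be the Zolotarev number, that is, the infimum of $\max_{[\lambda,1]}|\mathsf r|/\min_{[-1,-\lambda]}|\mathsf r|$ over rational functions $\mathsf r$ of degree at most $\nu$. It is known that
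$$
\mathsf q^\nu\le Z_\nu\le4\mathsf q^\nu
$$
and that a real extremal function exists. See [19, (3.1), Cor. 3.2, Thm. 3.3], and [19, (3.4)] for the form (10) of the rate.

For this extremal function, the kernel $(1-\mathsf r(x)/\mathsf r(-y))/(x+y)$ has rank at most $\nu$, as in [19, Thm. 2.1]. It differs from $1/(x+y)$ by at most $Z_\nu/(2\lambda)$.

For a converse, let $x_0,\dots,x_\nu\in[\lambda,1]$ maximize $\prod_{i<l}|x_i-x_l|/(x_i+x_l)$, and put
$$
\mathsf B_i(x)=\prod_{l\ne i}\frac{x-x_l}{x+x_l}.
$$
Then $|\mathsf B_i|$ attains its maximum over $[\lambda,1]$ at $x_i$. Since $\mathsf B_i(-x)=1/\mathsf B_i(x)$, we get $\mathsf B_i(x_i)^2\ge Z_\nu$. By Cauchy's formula, the inverse of $(1/(x_i+x_l))$ has entries
$$
\frac{4x_ix_l}{(x_i+x_l)\,\mathsf B_i(x_i)\,\mathsf B_l(x_l)},
$$
of modulus at most $2/Z_\nu$.

The factor $R_0(t)\Phi_S(t,0)$ is bounded and bounded away from zero. Also $E$ is a continuous function of the two signals with $\mu=0,\phi_\mu$ and $w_0=1$. By Lemma 3.2(d) and the intermediate value theorem, $E$ covers $[E_-+\delta,E_+-\delta]$ on every interval $\mathcal I$ of some length $L_\delta$. Let $\mathsf q_\delta$ be the rate (10) for this smaller range. Using (A.1), we obtain
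$$
\frac{c_\delta\,\mathsf q_\delta^{\,\nu}}{(\nu+1)^2}\le d_\nu(\mathcal R;\mathcal I),\qquad d_\nu(\mathcal R;\mathbb R)\le\phi_0\mathsf q^\nu, \tag{A.3}
$$
with $c_\delta>0$. If $E$ is periodic, one may take $\delta=0$ and $\mathcal I$ a period.

Theorem 4.1(ii) now gives $\limsup\mathcal E(\nu,K_\nu)^{1/\nu}\le\mathsf q$.

For the lower bound, use (6) with $L=L_\delta+2$ and $j=\lceil\sqrt{K_\nu}\rceil=o(\nu)$. The prefactor in (6) is then $\mathrm e^{-o(\nu)}$. Lemma 3.2(b) and (A.3) give
$$
\liminf\mathcal E(\nu,K_\nu)^{1/\nu}\ge\mathsf q_\delta^{1/s}.
$$
Let $s\to1$ and $\delta\to0$. ∎

### A.6 Proofs of Theorem 4.4 and Example 2

*Theorem 4.4.* For $0\le\tau\le t\le\rho T$, the matrix $\Phi_\eta(t,\tau,\mu)$ is entire in $\mu$ and bounded by $\phi_0\mathrm e^{\phi_0|\mu|}$. By Cauchy's estimates, its Taylor polynomial of degree $m$ has error at most $\phi_0(\phi_0/m)^m$ on $\mathcal P$.

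On $[0,\rho T]$, the signal $\eta^*=\Pi_{\rm l}w$ is given by variation of constants in terms of $\Phi_\eta$ and the bounded vector $(\eta^*(0),w_0)$. By (3), $u^*$ is linear in $(\eta^*,w)$ with coefficients independent of $\mu$. Replacing $\Phi_\eta$ by its Taylor polynomial gives
$$
d_{(m+1)(n+\rho)}(\mathcal R;[0,\rho T])\le\phi_0(\phi_0/m)^m .
$$
Lemma 3.2(a),(c) and Theorem 4.1(ii) finish the proof. ∎

*Example 2.* For $w=1$,
$$
u^*=-\sum_{l\in\mathbb Z}\frac{U_l\,\mathrm e^{\mathrm ilt}}{s_l-\mu},\qquad s_l=2+\mathrm il .
$$
The Fourier coefficients $U_l$ of $\mathrm e^{\sin t}$ have moduli equal to the modified Bessel values $I_{|l|}(1)$. These lie between $2^{-|l|}/|l|!$ and twice that number.

Put $\mathsf a(s)=\prod_{|l|\le m}(s-s_l)$ and $\mathsf r(s)=\mathsf a(s)/s^{2m+1}$. The kernel $(1-\mathsf r(s)/\mathsf r(\mu))/(s-\mu)$ is a polynomial in $\mu$ of degree at most $2m$, divided by the real polynomial $\mathsf a(\mu)$. Substituting it for $1/(s-\mu)$ therefore gives a real approximating space of dimension at most $2m+1$.

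We have $\mathsf r(s_l)=0$ for $|l|\le m$, $|\mathsf r(s_l)|\le1$ for $|l|>m$, and $|1/\mathsf r(\mu)|\le(m!)^{-2}$ on $[-1,1]$. Thus
$$
d_{2m+1}(\mathcal R;\mathbb R)\le\phi_0(m!)^{-3}.
$$

For the converse, apply (A.1) to the parameters $\mu_k=k/m$, $|k|\le m$, and the Fourier coefficients of index $|l|\le m$. Let $\mathsf b(s)=\prod_k(s-\mu_k)$. The inverse of the Cauchy matrix $(1/(s_l-\mu_k))$ has entries of modulus
$$
\frac{|\mathsf a(\mu_k)|\,|\mathsf b(s_l)|}{|s_l-\mu_k|\,|\mathsf a'(s_l)|\,|\mathsf b'(\mu_k)|}\le\frac{(m+3)^{4m+2}}{(m!)^2\cdot(m!)^2m^{-2m}}\le\phi_0^mm^{2m}.
$$
Since $1/|U_l|\le(2m)^m$, every window $\mathcal I$ of length $2\pi$ satisfies $d_{2m}(\mathcal R;\mathcal I)\ge\phi_0^{-m}m^{-3m}$.

Both estimates have the form $\exp(-\frac32\nu\log\nu+O(\nu))$. Apply Lemma 3.2(a),(b), with $s\to1$, and Corollary 4.1. ∎

## Appendix B: Sharpness of the Bounds

Consider (7) with $w=1$ and a regulator of bandwidth at most $K$. Suppose that $f$ and the closed-loop state vanish at $t_0$. Then $x+f$ is the plant output under sensor noise $-f$, so $e=-(I+\mathcal T)f$ on $[t_0,t_0+1]$. Hence $f=-e+\mathcal T(I+\mathcal T)^{-1}e$. Lemma A.1 with $j=0$ gives
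$$
\sup_{[t_0,t_0+1]}|f|\le\big(1+2\sqrt K\mathrm e^{K/2}\big)\sup_{[t_0,t_0+1]}|e| . \tag{B.1}
$$

*Proof of Proposition 4.1(a).* Let $m_l=16^l$. Define $\mathcal J_l\mathbf a=\sum_{i=1}^{m_l}a_i\varphi_{li}$, where $\varphi_{l1},\dots,\varphi_{lm_l}$ are $1$-periodic smooth bumps of height one with disjoint supports avoiding the integers.

Choose smooth curves $\mathbf a_l(\mu)$, $\mu\in[-1,1]$, in the Euclidean unit balls of $\mathbb R^{m_l}$, with pairwise disjoint supports. Let each pass through a finite $1/2$-net of its unit sphere. Set
$$
f_\mu=\sum_{l\ge1}\epsilon_l\,\mathcal J_l\mathbf a_l(\mu),
$$
where $0<\epsilon_{l+1}\le\epsilon_l/\sqrt{m_l}$ and the $\epsilon_l$ decrease fast enough for all derivatives to converge uniformly.

Kashin's theorem [21] says that the Euclidean unit ball of $\mathbb R^m$ lies within $O(m^{-1/2})$, in $|\cdot|_\infty$, of a subspace of dimension $m/8$. Use this at level $l$, retain all earlier levels exactly, and discard later ones. For $\nu=m_l/4$ this gives $d_\nu\le\phi_0\epsilon_l/\sqrt{m_l}$. Also $d_\nu>0$ by Appendix A.3, since $\mathcal F$ spans an infinite-dimensional space.

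Now take a regulator of order at most $\nu+1$ and error $\varepsilon$. The convex hull of the net contains the ball of radius $1/2$. By linearity, the response from rest to $f=\epsilon_l\mathcal J_l\mathbf a$ eventually satisfies $|e|\le2(\varepsilon+\delta)|\mathbf a|$, uniformly in $\mathbf a$.

At a large integer time $t_0$, the closed-loop state is a linear function of $\mathbf a$ whose kernel has dimension at least $m_l-\nu-2\ge m_l/2$. The orthogonal projector onto this kernel has a diagonal entry of at least $1/2$. So the kernel contains a unit vector with $|\mathbf a|_\infty\ge1/\sqrt2$. For this vector, (B.1) and $\delta\to0$ give $\varepsilon\ge c_K\epsilon_l$. Combining the two estimates proves (a). ∎

*Proof of Proposition 4.1(b).* Let $f(t)=\sum_{l\ge1}\varphi(t-2^l)$, where $\varphi\in C_c^\infty(0,1)$ has height one. By UAS, the closed-loop state at $t=2^l$ tends to zero. So does its free response on $[2^l,2^l+1]$. By (B.1), the error is at least $(1+2\sqrt K\mathrm e^{K/2})^{-1}$, whatever the order. ∎

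*Proof of the last claim in Theorem 4.3.* In (7), take $Df_\mu=1/(1+\mu\sin t)$ and $\phi_\mu=1/2$. Then $\varrho=9$ and $\mathsf q\approx0.134$. Put $\lambda=10\nu$ and
$$
\mathsf S(s)=\Big(\frac{s}{s+\lambda}\Big)^{\nu}\,\frac{s+2\nu\lambda}{s+\nu\lambda}.
$$
Since $\mathsf S-1=O(s^{-2})$, the LTI regulator $(s+1)(\mathsf S-1)/\mathsf S$ is strictly proper and has a realization of order $\nu+1$. The closed-loop characteristic polynomial is $(s+1)(s+\lambda)^\nu(s+\nu\lambda)$, and the sensitivity function is $\mathsf S$.

The bound $|\mathsf S(\mathrm i\omega)-1|\le\min\{3,\,2\nu\lambda/|\omega|\}$ and Parseval's identity give bandwidth at most $4\nu\lambda=40\nu^2$. The Fourier coefficients of $Df_\mu$ are at most $2\mathrm e^{-|l|}$, and $|\mathsf S(\mathrm il)|\le2(|l|/\lambda)^\nu$. The error is therefore at most
$$
8\lambda^{-\nu}\sum_{l\ge1}l^\nu\mathrm e^{-l}\le16\,\nu!\,\lambda^{-\nu}\le16\cdot10^{-\nu}.
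$$
Thus $\limsup\mathcal E(\nu,40\nu^2)^{1/\nu}\le0.1<\mathsf q$. ∎
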